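# Online Convex Optimization with Recurring Hard Constraints: Between the Two Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

Online convex optimization with hard constraints is usually studied in one of two worlds: the constraint is fixed, or it is adversarial. This paper asks what happens in between. An adversary chooses each round's constraint from a hidden pool of $K$ smooth convex functions. The learner sees one value and one gradient at its decision, and is not told which function produced them. We show that the RECOO algorithm of Guo, Liu, Wei and Ying jumps from $O(1)$ violation at $K=1$ to $\Omega(T^{3/4})$ at $K=2$, where $T$ is the horizon. The best previous dimension-free bound for $K=2$ is $\tilde O(\sqrt T)$. We give an algorithm, CAPER, with $O(\sqrt T)$ regret and $O(\sqrt K\log^3T)$ violation in every dimension, which is optimal up to logarithmic factors for all $1\le K\le T$. The algorithm needs no Slater condition and knows neither $K$ nor the smoothness constant. It tolerates adversarial right-hand sides and corrupted rounds, and it has $O(\sqrt{T\log T})$ violation on arbitrary constraints. For strongly convex losses, the regret is $O(\log T)$ and the violation is $O(\sqrt K\log^4T)$. The main tool is a stability property: along *every* subsequence of rounds, the squared movements of CAPER's decisions sum to $O(\log^2T)$.

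## 1 Introduction

In constrained online convex optimization (COCO), a learner makes a decision $x_t$, pays a convex loss $f_t(x_t)$, and is then checked against a convex constraint $g_t(x_t)\le0$. In applications such as real-time scheduling, slack in one round does not repair a failure in another. The appropriate measure is then the cumulative hard violation
$$\mathcal V(T)=\sum_{t=1}^Tg_t^+(x_t),\qquad (\cdot)^+=\max(\cdot,0).$$

Guo, Liu, Wei and Ying [4] designed one algorithm, RECOO, for two worlds. It has $O(\sqrt T)$ regret, with $O(1)$ violation for a fixed constraint and $O(T^{3/4})$ violation for adversarial constraints.

Many systems belong to neither world. A machine may have a few operating modes, each with its own safety limit, and switch among them unpredictably. The data-center experiment in [4] is another example. Its constraint is a varying demand minus a fixed smooth capacity function. We therefore study the following setting.

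- **Recurring constraints:** $g_t(x)=h_{i_t}(x)-\lambda_t$, where $h_1,\dots,h_K$ are unknown convex functions with $L$-Lipschitz gradients. The adversary chooses the indices $i_t$ and the levels $\lambda_t$, and neither is revealed.

The constraint may change in every round, and a pool member may stay absent for as long as the adversary likes. If whole functions were revealed, the learner could memorize the pool. We reveal only $g_t(x_t)$ and $\nabla g_t(x_t)$, so in high dimension no member of the pool is ever learned.

*Is the violation governed by the number of rounds, or by the number of different constraints?* We show that, up to logarithms, only the latter matters.

### 1.1 Main contributions

**Algorithm:** CAPER combines Cuts, Anchors and PERturbations. It makes no attempt to identify which pool member it has met.

**Regret and violation bounds:** All bounds are independent of the dimension.

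- For convex losses, CAPER has $O(\sqrt T)$ regret and $O(\sqrt K\log^3T)$ violation. If the observed gradients fit a pool only up to total squared error $\mathcal E$, the violation grows by $O(\sqrt{\mathcal E}\log^2T)$ (Theorem 1).
- For strongly convex losses, the bounds are $O(\log T)$ and $O(\sqrt K\log^4T)$ (Theorem 2).
- Every algorithm with $O(\sqrt T)$ regret has violation $\Omega(\sqrt{K\min\{K,\log T\}})$, even with full information (Theorem 3).
- RECOO has $\Omega(T^{3/4})$ violation on two alternating linear constraints in the plane (Proposition 1).

| Reference | Loss | Regret | Violation, pool of size $K\ge2$ | Violation, adversarial |
|---|---|---|---|---|
| [4] | Convex | $O(\sqrt T)$ | $O(T^{3/4})$ | $O(T^{3/4})$ |
| [14] | Convex | $O(\sqrt T)$ | $O(\sqrt T\log T)$ | $O(\sqrt T\log T)$ |
| CAPER | Convex | $O(\sqrt T)$ | $O(\sqrt K\log^3T)$ | $O(\sqrt{T\log T})$ |
| [4, 14] | Strongly convex | $O(\log T)$ | $O(\sqrt{T\log T})$ | $O(\sqrt{T\log T})$ |
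| CAPER | Strongly convex | $O(\log T)$ | $O(\sqrt K\log^4T)$ | $O(\sqrt{T\log T})$ |

Table 1: Dimension-free bounds without Slater's condition.

**Analysis:** The analysis in [4] compares consecutive rounds through $\sum_t\|x_{t+1}-x_t\|^2$. With a pool, the useful comparison is with the previous appearance of the same member, which is an unknown round. We therefore control the squared movement along all subsequences at once. By smoothness, the observed gradients then form a shallow tree with total squared edge length $\tilde O(K)$. Perturbing the decision along the edges of this tree bounds the violation by the square root of that quantity, up to logarithms.

### 1.2 Related work

**Adversarial constraints:** Sinha and Vaze [14] obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation from gradient feedback, together with an $\Omega(\sqrt T)$ lower bound in high dimension. As in their work, we pay for violation with negative regret. Later papers exploit the nested sets formed by fully revealed constraints [16, 13, 12]. Their general bounds depend on the dimension.

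**Fixed or slowly changing constraints:** For a fixed constraint with gradient feedback, Hutchinson and Alizadeh [6] achieve feasibility under a Slater-type condition. Kolev, Martius and Muehlebach [8] obtain $O(1/\sqrt t)$ violation per round for smooth, slowly changing constraints. Temporal structure such as periodicity and sparse switching is studied in [10]. Bounds based on the variation between consecutive constraints are already linear for two alternating functions, as noted in [15]. Unknown smooth pieces have been studied in offline optimization [18].

**Techniques:** Averaging a perturbed optimizer goes back to [7, 1]. Charging the movement of such an average to the decrease of a potential is the Steiner-point argument for chasing nested bodies [3]. Our tree is a simplified cover tree [2]. Counting moves at dyadic scales is the method behind variation bounds for martingales [9], and Vovk [17] related the variation of a price path to trading gains. Our anchors apply these ideas to the learner's own trajectory.

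## 2 COCO-Hard with recurring constraints

In round $t$ the learner chooses $x_t\in\mathcal X\subset\mathbb R^d$. The adversary, who may see $x_t$, chooses convex functions $f_t$ and $g_t$. The learner observes
$$c_t\in\partial f_t(x_t),\qquad g_t(x_t),\qquad a_t\in\partial g_t(x_t).$$

**Regret.** Let $\mathcal X^*=\{x\in\mathcal X:g_t(x)\le0\text{ for all }t\}$, and define
$$\mathcal R(T)=\sup_{u\in\mathcal X^*}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$

**Distance from a pool.** For an integer $K\ge1$ and a real $L\ge0$, define
$$\mathcal E_{K,L}=\inf_{\varphi_1,\dots,\varphi_K}\ \sum_{t=1}^T\min_{i\le K}\|a_t-\varphi_i(x_t)\|^2,$$
where the infimum is over $L$-Lipschitz maps $\varphi_i:\mathcal X\to\mathbb R^d$ chosen in hindsight.

Recurring constraints have $\mathcal E_{K,L}=0$. So does a maximum of $K$ convex functions with $L$-Lipschitz gradients, when the feedback is the gradient of an active piece. If $N$ rounds carry arbitrary constraints with $\|a_t\|\le1$, then adding the zero map gives $\mathcal E_{K+1,L}\le N$.

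Throughout, $J=\lceil\log_2(T+1)\rceil$, $\Pi_P$ is the Euclidean projection onto $P$, and $C$ denotes an absolute constant that may change between occurrences.

## 3 CAPER: Cuts, anchors and perturbations

Let $\xi_1,\xi_2,\dots$ be independent variables with density $\frac12e^{-|\xi|}$, so that $\mathbb E\xi_s=0$ and $\mathbb E\xi_s^2=2$. They serve only as integration variables. Outside Section 4, $\mathbb E$ averages over them with all observed data held fixed.

---

**CAPER**

**Initialization:** horizon $T$, center $b\in\mathcal X$, budget $B=B_0\ge1$, and $\beta=1/(16J)$.

At the start of each epoch, set $\eta=\min\{B/T,1/B\}$, $P_1=\mathcal X$, $\theta_1=b$, $Z_1=0$, $w_0=1$, and $y_{j,1}=b$ for $j=1,\dots,J$. Create a root $a_0=0$ with $\operatorname{lev}(0)=0$.

For the rounds $t=1,2,\dots$ of the epoch:

- **Decision:** Let $\bar x_t=\mathbb E\,\Pi_{P_t}(\theta_t+Z_t)$. Play any $x_t\in\mathcal X$ with $\|x_t-\bar x_t\|\le\eta/T$.
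- **Observe:** $c_t$, $g_t(x_t)$ and $a_t$.
- **Cut:** $P_{t+1}=\{x\in P_t:g_t(x_t)+\langle a_t,x-x_t\rangle\le0\}$.
- **Anchor update:** For each $j$, set $y_{j,t+1}=x_t$ if $\|x_t-y_{j,t}\|>2^{-j}$, and $y_{j,t+1}=y_{j,t}$ otherwise. Set
$$v_t=\eta c_t+\beta\sum_{j=1}^J(y_{j,t+1}-y_{j,t}),\qquad\theta_{t+1}=\theta_t-v_t.$$
- **Perturbation update:** Among the indices $0\le s<t$ with $\operatorname{lev}(s)<J$ and $\|a_t-a_s\|\le2^{-\operatorname{lev}(s)}$, choose one of largest level as the parent of $t$. For this $s$, set $\operatorname{lev}(t)=\operatorname{lev}(s)+1$ and
$$\delta_t=a_t-a_s,\quad w_t=w_{t-1}+\|\delta_t\|^2,\quad\sigma_t=\sqrt{\frac{\eta B}{2Jw_t}},\quad Z_{t+1}=Z_t+\sigma_t\xi_t\delta_t.$$
- **Restart:** Double $B$ and begin a new epoch if
$$\max_{u\in P_{t+1}}\Big\{\eta\sum_{s=1}^t\langle c_s,x_s-u\rangle-\|u-b\|^2\Big\}\le-7\eta B.\tag{1}$$

---

We first explain the role of each part. Online gradient descent can be driven across its domain about $\sqrt T$ times, so it may be far away when a constraint returns. The anchors make such travel profitable for the learner. Each anchor move adds an artificial linear loss, and the regret on these losses grows with the squared movement. Since the combined regret is bounded, large movement forces the true regret to be negative. Test (1) detects this, and the surplus pays for an epoch with a larger budget.

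The perturbation hedges in the directions in which constraints have already appeared. A new gradient is a sum of at most $J$ tree edges, and only the last of them is unhedged.

Test (1) takes one projection. By Hoeffding's inequality for bounded vectors, averaging $O(T^2\eta^{-2}\log(2T/p))$ sampled projections gives a valid decision in every round with probability $1-p$. Thus CAPER needs polynomially many projections onto $\mathcal X$ intersected with halfspaces. We have not optimized this cost.

We use the standard assumptions, in normalized form.

**Assumption 1** *The set $\mathcal X$ is closed and convex, with diameter at most 1.*

**Assumption 2** *The functions $f_t$ and $g_t$ are convex, and $\|c_t\|,\|a_t\|\le1$.*

**Assumption 3** *The set $\mathcal X^*$ is nonempty.*

For diameter $D$ and gradient bounds $F$ and $G$, rescaling multiplies regret by $FD$ and violation by $GD$. It also replaces $L$ by $LD/G$ and $\mathcal E$ by $\mathcal E/G^2$. The algorithm is well defined because $\mathcal X^*\subseteq P_t$ and the root is always an eligible parent.

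**Theorem 1** *Under Assumptions 1–3, for every $u\in\mathcal X^*$ and $\tau\le T$, CAPER satisfies*
$$\sum_{t=1}^\tau\langle c_t,x_t-u\rangle\le\frac{2T\|u-b\|^2}{B_0}+6B_0.\tag{2}$$
*In particular, $B_0=\sqrt T$ gives $\mathcal R(T)\le8\sqrt T$. For every $B_0\ge1$, and simultaneously for all $K$ and $L$,*
$$\mathcal V(T)\le C\Big((1+L)\sqrt K\,J^3+\sqrt{\mathcal E_{K,L}}\,J^2\Big)\quad\text{(recurring constraints)},\tag{3}$$
$$\mathcal V(T)\le C\sqrt{TJ}\quad\text{(adversarial constraints)}.\tag{4}$$
*Moreover, every sequence of rounds $t_1<\dots<t_m$ satisfies*
$$\sum_{i=1}^{m-1}\|x_{t_{i+1}}-x_{t_i}\|^2\le CJ^2.\tag{5}$$

**Remark 1** Smoothness cannot be dropped from (3). In high dimension, the classical lower bound for a single Lipschitz convex function $h$ makes each of the first $T$ queries $\Omega(1/\sqrt T)$-suboptimal [11]. The fixed constraint $g=h-\min_{\mathcal X}h$ then forces $\Omega(\sqrt T)$ violation.

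The dependence of (2) on $\|u-b\|$ also yields logarithmic regret under strong convexity.

**Assumption 4** *Each $f_t$ is $\mu$-strongly convex, for a known $\mu\in(0,1]$.*

**Theorem 2** *Split time into blocks of lengths $1,2,4,\dots$. In each block, run CAPER with the block length as horizon, with $B_0=8/\mu$, and with the average decision of the previous block as center. The first center is arbitrary. Under Assumptions 1–4, for all $K$ and $L$,*
$$\mathcal R(T)\le\frac{49J}{\mu},\qquad\mathcal V(T)\le C\min\Big\{(1+L)\sqrt K\,J^4+\sqrt{\mathcal E_{K,L}}\,J^{5/2},\ \sqrt{TJ}\Big\}.$$

We prove Theorem 1 next. The lemmas and Theorem 2 are proved in the appendices.

### 3.1 Proof of Theorem 1

Rounds are numbered within an epoch unless stated otherwise. Define
$$\psi_P(\theta)=\max_{x\in P}\Big\{\langle\theta,x\rangle-\tfrac12\|x\|^2\Big\}.$$
We measure the effect of a cut and the movement of the anchors by
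$$d_t=\mathbb E\big[\psi_{P_t}(\theta_t+Z_t)-\psi_{P_{t+1}}(\theta_t+Z_t)\big]\ge0,\qquad S_n=\sum_{t=1}^n\sum_{j=1}^J\|y_{j,t+1}-y_{j,t}\|^2.$$
The choice of $\eta$ gives $\eta\le1$ and $\eta^2T\le\eta B\le1$.

The first lemma plays the role of the self-bounding property in [4].

**Lemma 1 (Self-bounding property)** *For every round $n$ of an epoch and every $u\in P_{n+1}$,*
$$\eta\sum_{t=1}^n\langle c_t,x_t-u\rangle+\frac12\sum_{t=1}^nd_t+\frac{S_n}{64J}\le\|u-b\|^2+5\eta B.$$

**Regret bound:** Fix $u\in\mathcal X^*$. Since $1/\eta\le T/B+B$, we have
$$\|u-b\|^2/\eta\le T\|u-b\|^2/B+B.$$
By Lemma 1, the epoch containing round $\tau$ contributes at most $T\|u-b\|^2/B+6B$ to the left side of (2). By (1), each earlier epoch contributes at most $T\|u-b\|^2/B-6B$. The budgets are $B_0,2B_0,\dots,2^kB_0$, and $2^k-\sum_{i<k}2^i=1$. Summing proves (2).

**Bounds within an epoch:** If $B\ge T$, then $\eta B=1$ and $\eta T\le1$. The left side of (1) is then at least $-2$, so no restart occurs. Hence there are at most $1+\lceil\log_2T\rceil\le2J$ epochs.

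Fix an epoch with $n+1$ rounds. If $n\ge1$, test (1) failed after round $n$. Applying Lemma 1 to the maximizer in that test gives
$$\sum_{t=1}^nd_t\le24\eta B\le24,\qquad S_n\le768J.\tag{6}$$
These bounds are trivial if $n=0$. The last round of the epoch has violation at most 1, because $g_t(x_t)\le\langle a_t,x_t-u\rangle\le1$ for $u\in\mathcal X^*$.

**Movement bound:** Let $N_j$ count the moves of anchor $j$ in rounds $1,\dots,n$. Each move has length greater than $2^{-j}$, so
$$\sum_{j=1}^J4^{-j}N_j\le S_n.\tag{7}$$

**Lemma 2** *If $s<t\le n$ and $\|x_t-x_s\|>2^{1-j}$, then anchor $j$ moves in one of the rounds $s+1,\dots,t$.*

Consider the terms of (5) whose two endpoints lie in the first $n$ rounds of this epoch. For $2\le j\le J$, Lemma 2 shows that at most $N_j$ of them have length in $(2^{1-j},2^{2-j}]$. By (7), these terms contribute at most $16S_n\le CJ$.

Over the whole run, terms of length at most $2^{1-J}\le2/T$ contribute at most 4. For every remaining term, $[t_i,t_{i+1}]$ contains the last round of an epoch, so there are at most $4J$ such terms. Summing over the epochs proves (5).

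**Violation bound:** The next lemma charges each violation to the effect of its cut.

**Lemma 3** *For $t\le n$,*
$$g_t^+(x_t)\le\frac1T+\min\Big\{\sqrt{2d_t},\ \ \|\delta_t\|\sqrt{2d_t}+\frac{(J-1)d_t}{\sigma_n}\Big\}.$$

By the first bound, (6) and Cauchy–Schwarz, the epoch has violation at most $2+\sqrt{48n}$. Summing over at most $2J$ epochs gives $\mathcal V(T)\le4J+\sqrt{96TJ}$, which proves (4).

By the second bound, the epoch has violation at most
$$2+\sqrt{48w_n}+24\eta B\,(J-1)\sqrt{\frac{2Jw_n}{\eta B}}\le34J^{3/2}\sqrt{w_n}.\tag{8}$$
It remains to bound the weight $w_n$ of the tree. This is the only step that uses the pool.

**Lemma 4** *Let $\varphi_1,\dots,\varphi_K$ be $L$-Lipschitz, and let $\varepsilon_t=\min_i\|a_t-\varphi_i(x_t)\|$. Then*
$$w_n\le CK(1+L)^2(1+S_n)+64\sum_{t=1}^n\varepsilon_t^2.$$

By (6), (8) and Lemma 4, the epoch has violation at most
$$C(1+L)\sqrt K\,J^2+CJ^{3/2}\Big(\sum_{t\le n}\varepsilon_t^2\Big)^{1/2}.$$
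Sum over at most $2J$ epochs, apply Cauchy–Schwarz to the last term, and take the infimum over the maps. This proves (3). The same argument applies to a run stopped before round $T$. ∎

## 4 Lower bounds

The instances in this section have diameter at most 2 and gradients of norm at most 1.

**RECOO with two constraints.** With the parameters of [4, Theorem 1], RECOO uses the update
$$x_{t+1}=\arg\min_{x\in\mathcal X}\ \langle c_t,x\rangle+\rho_tg_t^+(x)+\sqrt t\,\|x-x_t\|^2,$$
where its penalty weight satisfies $\rho_t\ge t$.

**Proposition 1** *For every $T\ge16$, there is a planar instance with two alternating linear constraints on which RECOO, started at the center of $\mathcal X$, has $\mathcal V(T)\ge0.9\,T^{3/4}$.*

**Proof** Choose $\omega\in(0,\pi/2)$ with $\sin\omega=T^{-1/4}/2$, and define
$$p_t=(\cos\omega,(-1)^t\sin\omega),\qquad q_t=(\sin\omega,(-1)^t\cos\omega).$$
Then $q_t\perp p_{t+1}$ and $p_t=\cos(2\omega)p_{t+1}+\sin(2\omega)q_t$. Let $\mathcal X$ be the unit disc centered at $x_1=p_1$, and set
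$$g_t(x)=\langle q_t,x\rangle,\qquad f_t(x)=-\sqrt{t/T}\,\langle p_{t+1},x\rangle.$$
The disc contains $p_2$ and the origin, and the origin is feasible.

Suppose $x_t=p_t$. Since $2(1-\cos2\omega)=T^{-1/2}$, the smooth part of the objective has gradient $-2\sqrt t\sin(2\omega)q_t$ at $p_{t+1}$. The penalty has subdifferential $[0,\rho_t]q_t$ there, and $2\sqrt t\sin2\omega\le\sqrt t\le\rho_t$. Hence $x_{t+1}=p_{t+1}$. By induction, every round has violation $\sin2\omega=T^{-1/4}\cos\omega\ge0.9\,T^{-1/4}$. ∎

**All algorithms.** On the unit ball of $\mathbb R^K$, present the constraint $K^{-1/2}-s_ix^{(i)}\le0$ in round $i\le K$, where the $s_i$ are independent random signs. The point $s/\sqrt K$ is feasible, and every algorithm has expected violation at least $\sqrt K$, whatever the losses are. This is the standard hidden-coordinate argument (compare [14]). It shows that Theorems 1 and 2 are optimal up to logarithms. Repeating it at geometrically increasing stakes shows that some logarithmic factor is necessary for convex losses.

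**Theorem 3** *Let $T$ be sufficiently large and $2\le K\le T$. There is a domain of dimension at most $2K$ with the following property. Suppose that a possibly randomized algorithm has expected regret at most $T^{3/4}$ on all feasible instances with linear losses and a pool of at most $K$ linear constraints. Then on one such instance,*
$$\mathbb E\,\mathcal V(T)=\Omega\Big(\sqrt{K\min\{K,\log T\}}\Big).$$
*This holds even if $f_t$ and $g_t$ are fully revealed after each round.*

**Proof** Put
$$m=\min\{K-1,\lfloor(\ln T)/10\rfloor\},\qquad n=\lfloor(K-1)/m\rfloor,\qquad M=\lfloor T/m\rfloor.$$
Use coordinates $z_k$ and $r_{k,i}$ for $k\le m$ and $i\le n$. Let $\mathcal X$ be the part of the unit ball on which all $z_k\ge0$. For independent random signs $s_{k,i}$, the pool consists of the zero function and the functions
$$h_{k,i}=(z_k/\sqrt n-s_{k,i}r_{k,i})/\sqrt2.$$
Let $u^k$ have $z_k=1/\sqrt2$ and $r_{k,i}=s_{k,i}/\sqrt{2n}$, with all other coordinates zero. It satisfies every constraint in the pool.

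There are $m$ stages of $M$ rounds, followed by zero losses and constraints. In stage $k$ the loss is $-9^{k-m}z_k$. In each round of that stage, independently with probability $p=n/(8M)$, the next unused $h_{k,i}$ is presented if one remains. Otherwise the constraint is zero.

Let $Y_k$ be the sum of the learner's $z_k$-coordinates over stage $k$. Replacing all later losses by zero does not change $Y_k$. On the resulting instance, the regret against $u^k$ is at least
$$9^{k-m}\big(M/\sqrt2-Y_k-M/8\big),$$
because the earlier stages pay at most $9^{k-m}M/8$ in total. For large $T$ we have $T^{3/4}\le9^{1-m}M/8$, since $9^m\le T^{0.22}$. The regret assumption therefore gives $\mathbb EY_k\ge0.45M$.

By Markov's inequality, the stage uses up its constraints with probability at most $1/8$. So the rounds that begin with an unused constraint contribute at least $M/4$ to $\mathbb EY_k$. In such a round, the coin and the next sign are independent of the decision, and the conditional expected violation is at least $pz_k/\sqrt{2n}$.

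Each stage thus contributes at least $\sqrt n/(32\sqrt2)$. Since $n\ge(K-1)/(2m)$, the total is at least $\sqrt{m(K-1)}/64$. Some choice of the signs and coins attains this average. ∎

## 5 Conclusions

At $O(\sqrt T)$ regret, the optimal dimension-free hard violation for a hidden pool of $K$ smooth constraints is $\sqrt K$, up to powers of $\log T$. One algorithm attains this rate for every $K$, using one unlabeled constraint value and gradient per round. The order in which the constraints arrive, and their right-hand sides, cost at most logarithmic factors.

The exact power of the logarithm remains open. Bound (4) matches Theorem 3 when $K$ is of order $T$, while (3) exceeds the lower bound by a factor of $\log^{5/2}T$ when $K\ge\log T$. It is also open whether the same rate is possible with one projection per round.

## References

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

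[2] A. Beygelzimer, S. Kakade, and J. Langford. Cover trees for nearest neighbor. *ICML*, 2006.

[3] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

[4] H. Guo, X. Liu, H. Wei, and L. Ying. Online convex optimization with hard constraints: Towards the best of two worlds and beyond. *NeurIPS*, 2022.

[5] E. Hazan and S. Kale. Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization. *JMLR*, 15, 2014.

[6] S. Hutchinson and M. Alizadeh. Constrained online convex optimization with Polyak feasibility steps. *ICML*, 2025.

[7] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71, 2005.

[8] P. Kolev, G. Martius, and M. Muehlebach. Online learning under adversarial nonlinear constraints. *NeurIPS*, 2023.

[9] D. Lépingle. La variation d'ordre $p$ des semi-martingales. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 36, 1976.

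[10] X. Liu, Q. Chen, Z. Wang, and R. Liu. Structure-dependent regret and constraint violation bounds for online convex optimization with time-varying constraints. arXiv:2603.14319, 2026.

[11] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] D. Sarkar and A. Chakrabartty. Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074, 2026.

[13] D. Sarkar and A. Sinha. Improved guarantees for constrained online convex optimization via self-contraction. Preprint, 2026.

[14] A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

[15] S. Supantha and A. Sinha. Universal dynamic regret and constraint violation bounds for constrained online convex optimization. arXiv:2510.01867, 2025.

[16] R. Vaze and A. Sinha. $O(\sqrt T)$ static regret and instance dependent constraint violation for constrained online convex optimization. Preprint, 2025.

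[17] V. Vovk. Continuous-time trading and the emergence of volatility. *Electron. Commun. Probab.*, 13, 2008.

[18] Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth pieces. Preprint, 2025.

## A An auxiliary lemma

For a nonempty compact convex set $P$, the maximizer in the definition of $\psi_P(\theta)$ is $\Pi_P(\theta)$. Moreover, $\nabla\psi_P=\Pi_P$, and this map is 1-Lipschitz. Define
$$\hat x_t=\mathbb E\,\Pi_{P_{t+1}}(\theta_t+Z_t)\in P_{t+1}.$$
This is the value $\bar x_t$ would have taken had the cut been known in advance.

**Lemma 5** *For all rounds $1\le s<t$ of an epoch, and for all $t\ge1$ in the first inequality,*
$$\|\bar x_t-\hat x_t\|^2\le2d_t,\qquad\langle\delta_s,\bar x_t-\hat x_t\rangle\le d_t/\sigma_s.$$

**Proof** Since $P_{t+1}\subseteq P_t$, strong concavity gives
$$\psi_{P_t}(\theta)-\psi_{P_{t+1}}(\theta)\ge\tfrac12\|\Pi_{P_t}(\theta)-\Pi_{P_{t+1}}(\theta)\|^2.$$
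Taking expectations at $\theta=\theta_t+Z_t$ and applying Jensen's inequality proves the first claim.

For the second, fix every integration variable except $\xi_s$, and let
$$\Delta(\xi_s)=(\psi_{P_t}-\psi_{P_{t+1}})(\theta_t+Z_t).$$
This function is nonnegative and Lipschitz, with
$$\Delta'(\xi_s)=\sigma_s\big\langle\delta_s,\ \Pi_{P_t}(\theta_t+Z_t)-\Pi_{P_{t+1}}(\theta_t+Z_t)\big\rangle.$$
Integration by parts against $\frac12e^{-|\xi_s|}$ gives $\mathbb E\Delta'=\mathbb E[\operatorname{sign}(\xi_s)\Delta]\le\mathbb E\Delta$. Averaging over the other variables completes the proof. ∎

## B Proofs of the lemmas in Theorem 1

### B.1 Proof of Lemma 1

Translate so that $b=0$. This changes neither $d_t$ nor $S_n$. Let $H_t=\mathbb E\,\psi_{P_t}(\theta_t+Z_t)$. Then $H_1=0$, and for $u\in P_{n+1}$,
$$H_{n+1}\ge-\sum_{t\le n}\langle v_t,u\rangle-\tfrac12\|u\|^2.$$

Apply the 1-smoothness of $\psi_{P_{t+1}}$ at $\theta_t+Z_t$, with increment $-v_t+\sigma_t\xi_t\delta_t$. Since $\xi_t$ is independent of $Z_t$,
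$$H_{t+1}\le H_t-d_t-\langle v_t,\hat x_t\rangle+\tfrac12\|v_t\|^2+\sigma_t^2\|\delta_t\|^2.$$
By Lemma 5 and $\|x_t-\bar x_t\|\le\eta$,
$$\langle v_t,x_t-\hat x_t\rangle\le\|v_t\|\big(\eta+\sqrt{2d_t}\big)\le\tfrac32\|v_t\|^2+\tfrac12\eta^2+\tfrac12d_t.$$
Since $\|\delta_t\|\le1$, we also have
$$\sum_{t\le n}\sigma_t^2\|\delta_t\|^2=\frac{\eta B}{2J}\sum_{t\le n}\frac{w_t-w_{t-1}}{w_t}\le\frac{\eta B}{2J}\ln(1+T)\le\frac{\eta B}2.$$
Combining these inequalities with $\eta^2T\le\eta B$ gives
$$\sum_{t\le n}\langle v_t,x_t-u\rangle+\frac12\sum_{t\le n}d_t\le\frac12\|u\|^2+2\sum_{t\le n}\|v_t\|^2+\eta B.\tag{9}$$

We now separate the anchor terms. Whether or not anchor $j$ moves,
$$2\langle y_{j,t+1}-y_{j,t},x_t-u\rangle=\|y_{j,t+1}-u\|^2-\|y_{j,t}-u\|^2+\|y_{j,t+1}-y_{j,t}\|^2.$$
Telescoping yields
$$\sum_{t\le n}\langle v_t,x_t-u\rangle\ge\eta\sum_{t\le n}\langle c_t,x_t-u\rangle+\frac\beta2S_n-\frac1{32}\|u\|^2.$$
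By Cauchy–Schwarz,
$$2\sum_{t\le n}\|v_t\|^2\le4\eta^2T+4\beta^2JS_n\le4\eta B+\frac\beta4S_n.$$
Substituting both bounds into (9) proves the lemma, since $\beta/4=1/(64J)$. ∎

### B.2 Proof of Lemma 2

After the update in any round $r$, we have $\|y_{j,r+1}-x_r\|\le2^{-j}$. If anchor $j$ does not move in rounds $s+1,\dots,t$, then the point $y_{j,s+1}=y_{j,t+1}$ is within $2^{-j}$ of both $x_s$ and $x_t$. This contradicts $\|x_t-x_s\|>2^{1-j}$. ∎

### B.3 Proof of Lemma 3

Because $\hat x_t\in P_{t+1}$,
$$g_t(x_t)\le\langle a_t,x_t-\hat x_t\rangle\le\frac1T+\langle a_t,\bar x_t-\hat x_t\rangle.$$
By Lemma 5, the last term is at most $\sqrt{2d_t}$.

For the other bound, follow parents from $t$ to the root. This writes $a_t$ as $\delta_t$ plus at most $J-1$ edges $\delta_s$ with $s<t$. By Lemma 5, the edge $\delta_t$ contributes at most $\|\delta_t\|\sqrt{2d_t}$. Each older edge contributes at most $d_t/\sigma_s\le d_t/\sigma_n$. Both bounds are nonnegative, so they also hold for $g_t^+(x_t)$. ∎

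### B.4 Proof of Lemma 4

The tree has two properties.

- A round $t$ of level $j$ has $\|\delta_t\|\le2^{1-j}$.
- Two rounds $s<t$ of the same level $j<J$ have $\|a_s-a_t\|>2^{-j}$. Otherwise $s$ would have been an eligible parent of $t$, which would force $\operatorname{lev}(t)>j$.

Let $\Lambda=1+L$, and choose the integer $\kappa$ with $4\Lambda\le2^\kappa<8\Lambda$. We divide the rounds $t\le n$ into three groups, writing $j=\operatorname{lev}(t)$.

**Rounds with $j>J-\kappa$.** Each has $\|\delta_t\|^2\le4^{\kappa-J}\le64\Lambda^2/T^2$. Together they contribute at most $64\Lambda^2$ to $w_n$.

**Rounds with $j\le J-\kappa$ and $\varepsilon_t>2^{-j-2}$.** Each has $\|\delta_t\|^2\le64\varepsilon_t^2$.

**The remaining rounds.** Assign each one to a map attaining $\varepsilon_t$. If $s<t$ have the same level $j$ and the same map $\varphi_i$, then
$$\Lambda\|x_s-x_t\|\ge\|\varphi_i(x_s)-\varphi_i(x_t)\|\ge\|a_s-a_t\|-\varepsilon_s-\varepsilon_t>2^{-j-1}.$$
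Hence $\|x_s-x_t\|>2^{1-(j+\kappa)}$. By Lemma 2, anchor $j+\kappa$ moves in one of the rounds $s+1,\dots,t$. So each map is assigned at most $1+N_{j+\kappa}$ rounds of level $j$. By (7), this group contributes at most
$$\sum_{j=1}^{J-\kappa}4^{1-j}K(1+N_{j+\kappa})\le\frac{4K}3+4^{\kappa+1}KS_n\le\frac{4K}3+256K\Lambda^2S_n.$$

Adding the three contributions to $w_0=1$ proves the lemma. ∎

## C Proof of Theorem 2

Restarting at block averages follows the idea of [5]. The first $T$ rounds meet $J$ blocks, indexed by $i=0,\dots,J-1$. Block $i$ has horizon $2^i\le T$. Let $b_i$ be its center, and fix $u\in\mathcal X^*$.

**Regret bound:** Strong convexity gives
$$f_t(x_t)-f_t(u)\le\langle c_t,x_t-u\rangle-\frac\mu2\|x_t-u\|^2.$$
By (2) and Jensen's inequality, the regret of a complete block $i$ is at most
$$\frac{48}\mu+\frac{\mu2^i}4\|u-b_i\|^2-\frac{\mu2^{i+1}}4\|u-b_{i+1}\|^2.$$
For the last block, the same bound holds without the final term. The sum telescopes to at most $48J/\mu+\mu/4\le49J/\mu$.

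**Violation bound:** Fix the maps $\varphi_1,\dots,\varphi_K$ and apply (3) in each block. Summing, using Cauchy–Schwarz, and taking the infimum over the maps gives
$$\mathcal V(T)\le C\big((1+L)\sqrt K\,J^4+\sqrt{\mathcal E_{K,L}}\,J^{5/2}\big).$$
Applying (4) instead gives $\mathcal V(T)\le C\sum_{i<J}\sqrt{2^iJ}\le C\sqrt{TJ}$. ∎
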